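# Average-case lower bounds for the SSPM continuation method started with a small smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Fang's non-interior continuation method for $P_0$-NCP was tested on random problems with linear part $Mx+q$, where $M=A^\top A+B$. We prove lower bounds for its number of iterations on this family. Suppose that the starting point $x^0$ depends only on $M$, has norm $O(n^{-1/2})$, and makes every entry of $Mx^0$ at least 11. With probability exponentially close to one, such points exist, and for every sufficiently small initial smoothing parameter $\mu_0$ the method needs $\Omega(n)$ iterations to reduce its merit function by a certain constant factor. The threshold for $\mu_0$ is not explicit. For one such starting point we also prove, with probability tending to one, a bound of $\Omega(\sqrt{n/\log n})$ for all $\mu_0\le n^{-2}$. This second bound allows any step sizes in $(0,1]$ that keep the merit function at or below its initial value.

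*Keywords:* non-interior continuation method, nonlinear complementarity, line search, average-case complexity, lower bound

*MSC 2020:* 90C33, 90C60, 65K05

## 1. Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point satisfying

$$x\ge0,\qquad f(x)\ge0,\qquad x^\top f(x)=0. \tag{1}$$

Fang [6] treats (1) by a smoothing Newton method of the type introduced by Qi, Sun and Zhou [11], built on a smoothing symmetric perturbed minimum function (SSPM-function). For continuously differentiable $P_0$-functions, [6] gives global convergence when the solution set is nonempty and bounded. It gives local quadratic convergence under a nonsingularity condition when $f'$ is Lipschitz. The numerical experiments use

$$f(x)=P(x)+Mx+q,\qquad M=A^\top A+B,\qquad P_i(x)=p_i\arctan x_i. \tag{2}$$

Here $A$ is $n\times n$ and $B$ is skew-symmetric. The entries of $A$ and those of $B$ above the diagonal are uniform on $(-2,2)$. The $p_i$ are uniform on $(0,2)$, the $q_i$ are uniform on $(-10,10)$, and we take all these variables to be independent.

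Almost surely $f$ is strongly monotone, so both convergence theorems apply. Nevertheless, the mean iteration counts in [6, Table 5.1] are about 30, 33, 45 and 54 for $n=80,120,160,200$. One may ask whether the theory, which allows an arbitrary starting pair $(\mu_0,x^0)$, can be strengthened to a good iteration bound at least on these problems.

For monotone linear complementarity problems, interior-point methods reduce the gap by a constant factor in $O(\sqrt n)$ iterations from a well-centred point [8]. Polynomial complexity has recently been obtained for a path-following smoothing Newton method in symmetric cone programming [3]. The closest lower bound known to us is due to Dussault, Frappier and Gilbert [5]. They show that the damped Newton scheme of Harker and Pang [7] can take $n$ iterations on one specially structured instance, the Fathi problem. Average-case lower bounds are known for pivoting methods, see for example [1]. We know of no earlier polynomial lower bound for a smoothing Newton method on random problems of the form (2).

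We prove the following, where $\Psi$ is the merit function of the method and $\theta>0$ is an absolute constant.

(i) Let $x^0$ depend only on $M$, with $Mx^0\ge11\cdot\mathbf 1$ and $\|x^0\|_\infty\le1/4$. With probability $1-O(e^{-cn})$, for all sufficiently small $\mu_0$, reaching $\Psi\le\theta/n$ takes $\Omega(\sqrt n/\|x^0\|)$ iterations (Theorem 4.3).

(ii) With the same probability there is a feasible point of this kind with norm $O(n^{-1/2})$. From it, again for sufficiently small $\mu_0$, a constant-factor reduction of $\Psi$ takes $\Omega(n)$ iterations (Corollary 4.4).

(iii) For one such starting point and all $\mu_0\le n^{-2}$, a bound of $\Omega(\sqrt{n/\log n})$ holds with probability tending to one. It covers all step sizes in $(0,1]$ for which $\Psi$ never exceeds its initial value (Theorem 5.3).

The starting pairs used in the experiments of [6] are different, so we do not claim to derive the counts in its table.

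The proof of (i) rests on three facts. A constant fraction of the coordinates must cross the kink of the minimum function. The line search forces most of them to stop very close to the kink. Finally, at $\mu=0$ the Newton direction does not depend on $q_i$ until coordinate $i$ has crossed, so one step is unlikely to suit many coordinates.

Section 2 recalls the method and studies the random data. Section 3 identifies the limit of the method as $\mu_0\to0$. Sections 4 and 5 contain the lower bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the vector of ones. Minima, absolute values and inequalities between vectors are componentwise, and $v^\pm=\max\{\pm v,0\}$. Positive definite matrices need not be symmetric. The dimension $n$ is always sufficiently large. Constants are absolute unless stated otherwise.

## 2. Preliminaries and the test problems

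### 2.1. The method

The SSPM-function is

$$\varphi(\mu,a,b)=(1+2\mu)(a+b)-\sqrt{(a-b)^2+4\mu^2}.$$

For $z=(\mu,x)$ put $\Phi_i(z)=\varphi(\mu,x_i,f_i(x))$, $G(z)=(e^\mu-1,\Phi(z))$ and $\Psi(z)=\|G(z)\|^2$.

**Algorithm 2.1** ([6, Algorithm 3.1]). Fix $\delta,\sigma\in(0,1)$ and $z^0=(\mu_0,x^0)$ with $\mu_0>0$. Let $\eta=\sqrt{\Psi(z^0)}+1$, and take $\gamma\in(0,1)$ with $\gamma\mu_0\eta<1/2$. At iteration $k$, solve

$$G(z^k)+G'(z^k)\Delta z^k=\bigl(e^{\mu_k}\gamma\mu_0\min\{1,\Psi(z^k)\},\,0\bigr). \tag{3}$$

Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\Psi(z^k+\lambda\Delta z^k)\le[1-\sigma(1-2\gamma\eta\mu_0)\lambda]\,\Psi(z^k). \tag{4}$$

The algorithm is well defined by [6, Theorems 2.6 and 3.4]. The first row of (3) gives

$$0<\mu_k+\Delta\mu_k=\mu_k-1+e^{-\mu_k}+\gamma\mu_0\min\{1,\Psi(z^k)\}\le\tfrac12\mu_k^2+\mu_0.$$

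Hence, if $\mu_0\le1/2$, induction shows that for any step sizes in $(0,1]$,

$$\mu_k,\ \mu_k+\Delta\mu_k\in(0,2\mu_0]. \tag{5}$$

We also use

$$H(x)=\min\{x,f(x)\},\qquad \psi(x)=\|H(x)\|^2,\qquad S(x)=\{i:f_i(x)<x_i\}.$$

For $\mu\ge0$, the definition of $\varphi$ yields

$$\|\tfrac12\Phi(\mu,x)-H(x)\|\le\mu\bigl(\|x+f(x)\|+\sqrt n\bigr). \tag{6}$$

### 2.2. The test problems and their properties

From now on $f$ is given by (2). Thus $P'(x)$ is diagonal with entries in $[0,2]$, and $\|P(x)\|\le2\|x\|$. The first lemma uses standard net arguments, as in [12].

**Lemma 2.2.** *There are constants $C_0\ge1$ and $a,c>0$ such that, with probability $1-O(e^{-cn})$:*

*(a) $M$ is positive definite and $\|M\|\le C_0n$;*

*(b) $v^\top Mv\ge an\|v\|^2$ whenever $v$ has at most $3n/4$ nonzero entries or $v\ge0$;*

*(c) $\|q^-\|\ge3\sqrt n$, and at most $0.6n$ entries of $q$ are positive.*

*Proof.* Part (c) follows from Hoeffding's inequality, since $\mathbb E(q_i^-)^2=50/3$. The matrix $A$ is almost surely nonsingular. A square matrix with independent, centred, uniformly bounded entries has norm $O(\sqrt n)$ with probability $1-O(e^{-n})$ [12, Theorem 4.4.5]. Applying this to $A$ and to the upper triangle of $B$, we may assume $\|A\|,\|B\|\le C\sqrt n$. This proves (a).

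For (b), note that $v^\top Mv=\|Av\|^2$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ [2]. So, for a fixed unit vector $v$, the independent entries of $Av$ have densities at most 1. Estimating the volume of a ball gives $\mathbb P(\|Av\|\le t\sqrt n)\le(5t)^n$.

Fix $\xi\in(0,1)$. The unit vectors with at most $(1-\xi)n$ nonzero entries have an $\varepsilon$-net of size at most $2^n(3/\varepsilon)^{(1-\xi)n}$. The probability that some net point has $\|Av\|\le2C\varepsilon\sqrt n$ is at most $(60C\varepsilon^\xi)^n$. Taking $\varepsilon$ small, we obtain $a_\xi>0$ such that, with probability $1-O(e^{-n})$,

$$\|Av\|\ge a_\xi\sqrt n\,\|v\|\quad\text{whenever } |\operatorname{supp}v|\le(1-\xi)n. \tag{7}$$

The case $\xi=1/4$ is the first half of (b).

For the second half, put $b=a_{1/4}/(2a_{1/4}+2C)$ and choose $\xi$ with $(1+16/b)^{2\xi}\le e^{1/64}$. Assume (7) for this $\xi$ as well. Define

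$$\varepsilon_0=\min\{a_{1/4}/2,\ ba_\xi/16\},\qquad Z=\{v:\|v\|=1,\ \|Av\|\le\varepsilon_0\sqrt n\}.$$

For $v\in Z$, let $v'$ be obtained by setting its $\lceil n/2\rceil$ entries of largest modulus to zero. By (7), $a_{1/4}(1-\|v'\|)\le\varepsilon_0+C\|v'\|$, so $\|v'\|\ge b$. Each of these $\lceil n/2\rceil$ entries therefore has modulus at least $b/\sqrt n$.

By (7) and the minimax principle, at most $2\xi n$ singular values of $A$ are smaller than $a_\xi\sqrt n$. The set $Z$ lies within $b/16$ of the span of their right singular vectors. Projecting onto this span, we see that a maximal $b/4$-separated subset $Z_0\subset Z$ has at most $(1+16/b)^{2\xi n}\le e^{n/64}$ points.

If a closed orthant meets $Z$, it lies within $b/4$ of some $u\in Z_0$. Its signs then disagree with at most $n/16$ of the $\lceil n/2\rceil$ large entries of $u$. For fixed $u$, Hoeffding's inequality bounds the fraction of such orthants by $e^{-9n/64}$. Thus at most a fraction $e^{-n/8}$ of all orthants meet $Z$. The law of $A$, its norm and (7) are invariant under sign changes of the columns. Hence the nonnegative orthant meets $Z$ with probability $O(e^{-n/8})$. ∎

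Next we show that many coordinates must change sides before the residual becomes small.

**Lemma 2.3.** *There are constants $\theta>0$ and $c_0\in(0,0.1)$ such that, under (a)–(c), $\psi(x)>\theta/n$ whenever $S(x)$ contains at most $c_0n$ indices with $q_i\le0$.*

*Proof.* Suppose that such an $x$ has $\psi(x)\le\theta/n$. Write $H=H(x)$ and $v=x-H$. The vectors $v$ and $f(x)-H$ are nonnegative and orthogonal, and $v$ has support $S(x)$. Moreover $f(x)-H=Mv+q+r$, where

$$r=MH+P(x)-H,\qquad \|r\|\le2C_0\sqrt{\theta n}+2\|v\|.$$

By (b),

$$an\|v\|^2\le-v^\top(q+r)\le\|v\|\bigl(10\sqrt{c_0n}+\|r\|\bigr).$$

It follows that $n\|v\|\le(2/a)(10\sqrt{c_0}+2C_0\sqrt\theta)\sqrt n$. On the other hand, $Mv+q+r\ge0$ implies

$$3\sqrt n\le\|q^-\|\le\|Mv+r\|\le(C_0n+2)\|v\|+2C_0\sqrt{\theta n}.$$

These estimates are incompatible when $c_0$ and $\theta$ are small enough. ∎

**Definition 2.4.** A *starting rule* is a measurable map $M\mapsto x^0$. Its value is *admissible* if $Mx^0\ge11\cdot\mathbf 1$ and $\|x^0\|_\infty\le1/4$.

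An admissible point satisfies $f(x^0)>x^0$ for all possible $p$ and $q$. Hence $S(x^0)=\emptyset$ and $\psi(x^0)=\|x^0\|^2$.

Such points exist under (a) and (b). For $s>0$, let $x_{[s]}$ be the unique solution of the linear complementarity problem

$$x\ge0,\qquad Mx\ge s\mathbf 1,\qquad x^\top(Mx-s\mathbf 1)=0.$$

Then $an\|x_{[s]}\|^2\le s\mathbf 1^\top x_{[s]}$, and so

$$\|x_{[s]}\|\le\frac{s}{a\sqrt n}. \tag{8}$$

In particular, $x_{[11]}$ is admissible. It is also feasible for (1), that is, $x_{[11]}\ge0$ and $f(x_{[11]})\ge0$.

## 3. The limiting iteration and its well-definedness

For an index set $S$, let $H_S(x)$ have components $f_i(x)$ for $i\in S$ and $x_i$ otherwise. Its Jacobian is nonsingular when $M$ is positive definite. Put

$$d_S(x)=-H_S'(x)^{-1}H_S(x),\qquad d(x)=d_{S(x)}(x).$$

The *limiting iteration* starts at $\bar x^0=x^0$ and sets $\bar x^{k+1}=\bar x^k+\lambda_kd(\bar x^k)$. Here $\lambda_k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which, at $x=\bar x^k$,

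$$\psi(x+\lambda d(x))\le(1-\sigma\lambda)\psi(x). \tag{9}$$

At points where $H$ is differentiable, this is Pang's damped Newton method [9].

**Lemma 3.1.** *Fix $\delta$, $\sigma$ and a starting rule. Almost surely the limiting iteration is well defined and has the following property. For each $K$ with $\psi(\bar x^K)>0$, the iterates of Algorithm 2.1 satisfy $z^k\to(0,\bar x^k)$ for all $k\le K$ as $\mu_0\to0$, uniformly in $\gamma$.*

*Proof.* We first exclude ties. Prescribe arbitrary index sets $S_0,\dots,S_k,S'$ and step sizes $\lambda_0,\dots,\lambda_k\in\{1,\delta,\dots\}$. There are countably many such choices. Define $x^{j+1}=x^j+\lambda_jd_{S_j}(x^j)$, and consider

$$g_i=f_i(x^k)-x_i^k,\qquad T=\|H_{S'}(x^{k+1})\|^2-(1-\sigma\lambda_k)\|H_{S_k}(x^k)\|^2.$$

For fixed positive definite $M$, these functions are analytic in $(p,q)$ on a connected neighbourhood of $[0,2]^n\times\mathbb R^n$.

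At $p=0$ the points $x^j$ are affine in $q$. Their linear parts are rational in $M$ and do not involve $x^0$. For $M=sI$, the linear parts of $x_i^j$ and $f_i(x^j)$ are $-\alpha_jq_i/s$ and $(1-\alpha_j)q_i$, where

$$\alpha_0=0,\qquad \alpha_{j+1}=(1-\lambda_j)\alpha_j+\lambda_j1_{\{i\in S_j\}}\in[0,1].$$

The coefficient of $q_i$ in $g_i$ is then $1-\alpha_k+\alpha_k/s>0$. The coefficient of $q_i^2$ in $T$ is

$$\begin{cases}(1-\alpha_{k+1})^2-(1-\sigma\lambda_k)\alpha_k^2/s^2,&i\in S'\setminus S_k,\\[2pt] \alpha_{k+1}^2/s^2-(1-\sigma\lambda_k)(1-\alpha_k)^2,&i\in S_k\setminus S'.\end{cases}$$

Neither expression vanishes for all $s$, because $\alpha_{k+1}<1$ in the first case and $\alpha_{k+1}>0$ in the second. The random matrix $M$ has a density. So, for almost every $M$, we have $g_i\not\equiv0$, and also $T\not\equiv0$ when $S'\ne S_k$.

If $S'=S_k$, then

$$\|H_{S_k}(x^{k+1})-(1-\lambda_k)H_{S_k}(x^k)\|\le C_M\|p\|_\infty\|H_{S_k}(x^k)\|$$

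for $p\in[0,2]^n$, with $C_M$ depending on $M$. Since $(1-\lambda_k)^2<1-\sigma\lambda_k$, we get $T<0$ whenever $p$ is small and $H_{S_k}(x^k)\ne0$. Hence $T\not\equiv0$ unless $H_{S_k}(x^k)\equiv0$.

A nonzero analytic function vanishes only on a null set. Almost surely, therefore, no iterate has $f_i(\bar x^k)=\bar x_i^k$, and no trial step gives equality in (9) while $\psi(\bar x^k)>0$. At each iterate $\psi$ is then smooth, with derivative $-2\psi$ along $d$, so the line search terminates.

Furthermore, $G$ is smooth near $(0,\bar x^k)$ with nonsingular Jacobian, and $\Psi(0,x)=4\psi(x)$. If $z^k\to(0,\bar x^k)$, then (3) gives $\Delta z^k\to(0,d(\bar x^k))$. The finitely many tests made in (9) are strict, so (4) eventually selects the same step size. Induction on $k$ completes the proof. ∎

## 4. A linear lower bound

In this section $x^0$ is admissible. Put $h(x)=x-Mx-P(x)$. This function does not involve $q$, and

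$$S(x)=\{i:q_i<h_i(x)\},\qquad H(x)=x-(h(x)-q)^+. \tag{10}$$

Index $i$ is *reached at step $k$* if $[\bar x^k,\bar x^{k+1}]$ is the first segment of the limiting iteration on which $\max h_i>q_i$. Its *overshoot* $o_i$ is $\max h_i-q_i$ on that segment. Every index in $S(\bar x^k)$ has been reached before step $k$.

**Lemma 4.1.** *Assume (a) and (b), and let $|S(\bar x^k)|\le3n/4$ for all $k<K$. Then the indices reached in the first $K$ steps satisfy*

$$\sum o_i^2\le C_1\|x^0\|^2,$$

*where $C_1$ depends only on $\sigma$.*

*Proof.* Write $S=S(\bar x^k)$, $d=d(\bar x^k)$, $H^k=H(\bar x^k)$ and $\psi_k=\psi(\bar x^k)$. Outside $S$ we have $d_i=-H_i^k$. On $S$ we solve a system with matrix $f'(\bar x^k)_{SS}$, whose inverse has norm at most $1/(an)$ by (b). Since $\|f'\|=O(n)$, it follows that $\|d\|=O(\sqrt{\psi_k})$.

For $i\in S$,

$$H_i^{k+1}\le f_i(\bar x^{k+1})\le(1-\lambda_k)H_i^k+2\lambda_k|d_i|.$$

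For $i\notin S$, (10) gives

$$H_i^{k+1}=(1-\lambda_k)H_i^k-e_i^k,\qquad e_i^k=(h_i(\bar x^{k+1})-q_i)^+.$$

Put $\tilde e_i^k=(e_i^k-|\bar x_i^k|)^+$ for $i\notin S$, and $\tilde e_i^k=0$ otherwise. Together, the two cases imply

$$(1-\lambda_k)(H^k)^-+\tilde e^k\le(H^{k+1})^-+2\lambda_k|d|.$$

All four vectors are nonnegative. Taking squared norms and using $\psi_{k+1}\le\psi_k$, we obtain

$$\|\tilde e^k\|^2\le\|(H^{k+1})^-\|^2-\|(H^k)^-\|^2+O(\lambda_k\psi_k).$$

By (9), $\sum_k\lambda_k\psi_k\le\psi_0/\sigma$. Consequently

$$\sum_{k<K}\|\tilde e^k\|^2=O(\|x^0\|^2/\sigma). \tag{11}$$

Suppose that $i$ is reached at step $k$. Then $i\notin S(\bar x^j)$ for all $j\le k$. Hence $|\bar x_i^k|\le|x_i^0|$, $d_i=-\bar x_i^k$ and $h_i(\bar x^k)\le q_i$. Along the segment, $h_i$ differs by at most $2|\bar x_i^k|$ from the affine function obtained by freezing $P_i$ at its initial value. An affine function is largest at an endpoint, so

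$$o_i\le e_i^k+4|\bar x_i^k|\le\tilde e_i^k+5|x_i^0|.$$

Each index is reached only once, and the assertion follows from (11). ∎

We now show that many small overshoots are improbable, using the principle of deferred decisions. The difficulty is that rejected trial steps also depend on $q$. We avoid examining the long ones by supplying one integer of advice per iteration.

**Lemma 4.2.** *Fix a positive definite $M$, the vector $p$ and an admissible $x^0$. Let $K\le n$ and $\varepsilon,s>0$. Consider the event that the first $K$ steps are defined and reach at least $s$ indices with $q_i\le0$ and $o_i\le\varepsilon$. Its probability over $q$ is at most*

$$4^n\left(\frac{eK(2+n\varepsilon/10)}{s}\right)^{s}. \tag{12}$$

*Proof.* Fix nonnegative integers $r_0,\dots,r_{K-1}$ with sum at most $n$. There are $\binom{n+K}{K}\le4^n$ such sequences. For each we define a simulation.

The simulation maintains a point $x$ and thresholds $b_i\in[-10,10]$ with $b_i\ge\min\{h_i(x),10\}$. It has observed only the numbers $\min\{q_i,b_i\}$. Initially $x=x^0$ and $b_i=-10$. By (10), the observations determine $S(x)$, $H(x)$ and $d(x)$.

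In round $k$, define for $\alpha\in[0,1]$

$$b_i(\alpha)=\max\Bigl\{b_i,\ \max_{0\le t\le\alpha}\min\{h_i(x+td(x)),10\}\Bigr\},\qquad W(\alpha)=\frac1{20}\sum_i\bigl(b_i(\alpha)-b_i\bigr).$$

The function $W$ is continuous and nondecreasing, with $W(0)=0$. The round proceeds as follows.

1. Let $\alpha_-$ be the least $\alpha$ with $W(\alpha)\ge r_k$, and stop if there is none. Let $\alpha_+$ be the greatest $\alpha$ with $W(\alpha)\le r_k+1$.
2. Mark every $i$ for which $b_i\le q_i\le0$ and $b_i(\alpha_-)-\varepsilon\le q_i<b_i(\alpha_+)$.
3. Raise each threshold to $b_i(\alpha_+)$. The new observations determine $\psi(x+\alpha d(x))$ for all $\alpha\le\alpha_+$.
4. Move $x$ along $d(x)$ by the largest step $\delta^j\le\alpha_+$ that satisfies (9), and stop if there is none.

The new thresholds depend only on earlier observations. By induction, conditionally on these observations, the variables with $q_i\ge b_i$ are independent and uniform on $[b_i,10)$. An index can be marked only if $b_i\le0$, in which case its conditional density is at most $1/10$. The marks in a round are therefore conditionally independent, and their probabilities sum to at most

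$$\frac1{10}\sum_i\bigl(b_i(\alpha_+)-b_i(\alpha_-)+\varepsilon\bigr)\le2+\frac{n\varepsilon}{10}=:\beta.$$

Thus the total number $X$ of marks satisfies $\mathbb E\,t^X\le e^{(t-1)\beta K}$ for $t\ge1$. Markov's inequality gives

$$\mathbb P(X\ge s)\le(e\beta K/s)^s. \tag{13}$$

Now let $q$ belong to the event in the lemma, and choose successively $r_k=\lfloor W(\lambda_k)\rfloor$. Then $\alpha_-\le\lambda_k\le\alpha_+$, so the simulation reproduces the limiting iteration. Each threshold rises by at most 20 in total, whence $\sum r_k\le n$.

Let $i$ be one of the indices counted in the event. Its threshold first exceeds $q_i$ in some round $k$, no later than the step at which $i$ is reached. In that round $b_i\le q_i<b_i(\alpha_+)$, and

$$b_i(\alpha_-)\le b_i(\lambda_k)\le q_i+\varepsilon.$$

So $i$ is marked. The event therefore implies $X\ge s$ in at least one simulation, and (12) follows from (13). ∎

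**Theorem 4.3** (Lower bound for small $\mu_0$). *Fix $\delta,\sigma\in(0,1)$. There is $c_1>0$, depending only on $\sigma$, such that for every starting rule the following holds with probability $1-O(e^{-cn})$. If $x^0$ is admissible, then there is $\mu_*>0$, depending on the data and on $\delta,\sigma$, such that every run of Algorithm 2.1 from $x^0$ with $\mu_0<\mu_*$ satisfies*

$$\Psi(z^k)>\frac\theta n\qquad\text{for all } k\le\frac{c_1\sqrt n}{\|x^0\|}.$$

*Proof.* Condition on $p$ and on an $M$ that satisfies (a) and (b) and has admissible $x^0$. Put

$$K=\Bigl\lfloor\frac{c_1\sqrt n}{\|x^0\|}\Bigr\rfloor,\qquad s=\frac{c_0n}2,\qquad \varepsilon=\|x^0\|\sqrt{C_1/s}.$$

Since $11\sqrt n\le\|Mx^0\|\le C_0n\|x^0\|$, we have $K\le c_1C_0n/11$. Also $Kn\varepsilon\le c_1n\sqrt{2C_1/c_0}$. For small enough $c_1$, therefore, $K\le n$ and (12) is at most $e^{-n}$.

Assume (c), and suppose that the first $K$ steps reach more than $c_0n$ indices with $q_i\le0$. Let $K'\le K$ be the least number of steps that does so. For $k<K'$,

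$$|S(\bar x^k)|\le0.6n+c_0n\le3n/4.$$

By Lemma 4.1, at most $s$ of the indices reached in these $K'$ steps have overshoot greater than $\varepsilon$. So the event of Lemma 4.2 occurs.

Outside that event, Lemma 2.3 therefore gives $\psi(\bar x^k)>\theta/n$ for all $k\le K$. By Lemma 3.1, $\Psi(z^k)\to4\psi(\bar x^k)$ for these $k$ as $\mu_0\to0$. Lemma 2.2 bounds the remaining failure probability. ∎

**Corollary 4.4.** *Fix $\delta,\sigma\in(0,1)$ and start Algorithm 2.1 at $x^0=x_{[11]}$. There is an absolute constant $\theta'>0$ such that, with probability $1-O(e^{-cn})$, for all sufficiently small $\mu_0$,*

$$\Psi(z^k)>\theta'\,\Psi(z^0)\qquad\text{for all } k\le ac_1n/11.$$

*Proof.* By (8), $\|x^0\|\le11/(a\sqrt n)$. Moreover $\Psi(z^0)\to4\|x^0\|^2$ as $\mu_0\to0$. Apply Theorem 4.3. ∎

**Remark 4.5.** The proof gives the same bound for the limiting iteration itself. It also covers $p=0$, where (1) is a monotone linear complementarity problem.

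## 5. An explicit range of the smoothing parameter

For $\mu>0$ the Newton direction depends on every $q_i$, so Lemma 4.2 does not apply directly. We obtain an explicit range by confining the crossings to a set on which $M$ is diagonally dominant. The use of such dominance to keep a parametric solution monotone is familiar from [10] and [4].

Put $\rho=n^{-1/2}$. By Hoeffding's inequality, with probability tending to one,

$$n\le M_{ii}\le2n,\qquad |M_{ij}|\le11\sqrt{n\log n}\quad(i\ne j). \tag{14}$$

Assume (a)–(c) and (14), and define

$$C_2=50C_0/a,\qquad \omega=\min\{1/50,\,1/C_2\},\qquad m=\Bigl\lfloor\frac\omega{11}\sqrt{n/\log n}\Bigr\rfloor.$$

The absolute values of any $m$ off-diagonal entries of $M$ sum to at most $\omega n$.

By (8), $\|Mx_{[50]}\|\le C_2\sqrt n$, so at least $3n/4$ entries of $Mx_{[50]}$ are at most $2C_2$. Let $J$ consist of the first $m$ such indices. Define $x^0=x_{[50]}+v'$, where $v'$ is supported on $J$ and is determined by $(Mx^0)_J=20\cdot\mathbf 1$. Diagonal dominance gives $n\|v'\|_\infty\le4C_2$. Hence

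$$\|x^0\|=O(\rho),\qquad (Mx^0)_i=20\ \ (i\in J),\qquad (Mx^0)_i\ge40\ \ (i\notin J). \tag{15}$$

This point is admissible and depends only on $M$.

Let $0<\mu_0\le n^{-2}$ and $\gamma\in(0,1)$. Consider any sequence $z^{k+1}=z^k+\lambda_k\Delta z^k$ with directions (3) and

$$\lambda_k\in(0,1],\qquad \Psi(z^k)\le\Psi(z^0)\quad\text{for all }k. \tag{16}$$

By (6), $\Psi(z^0)=O(1/n)$. Put

$$F=\{i\in J:q_i\le-5\},\qquad t_k=\prod_{j<k}(1-\lambda_j),\qquad k_*=\inf\{k:t_k<0.35\}.$$

**Lemma 5.1.** *There is a constant $C_3$ such that, for each $k<k_*$:*

*(i) $f_i(x^k)-x_i^k\ge1$ for $i\notin F$;*

*(ii) there is a vector $v^k$ supported on $F$ such that $\|x^k+\Delta x^k-v^k\|\le C_3n^{-3/2}$,*

$$0\le M_{ii}v_i^k\le11,\qquad (Mv^k+q)_i\le0\qquad(i\in F),$$

*and $v_i^k=0$ whenever $f_i(x^k)-x_i^k\ge\rho$.*

*Proof.* Assume (ii) for all earlier steps. Set $w^0=0$ and $w^{j+1}=(1-\lambda_j)w^j+\lambda_jv^j$. Taking convex combinations gives $\|x^k-t_kx^0-w^k\|\le C_3n^{-3/2}$ and $\|w^k\|_\infty\le11/n$. Therefore, for large $n$,

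$$\|x^k\|\le\|x^0\|+\rho,\qquad \|f(x^k)-t_kMx^0-Mw^k-q\|=O(\rho). \tag{17}$$

For $i\notin F$, (15) and $t_k\ge0.35$ give $t_k(Mx^0)_i+q_i\ge2$, while $|(Mw^k)_i|\le11\omega$. This proves (i). The estimates below use only (i) and the first bound in (17), so their constants do not depend on $C_3$.

Drop the index $k$, and put

$$\hat x=x+\Delta x,\qquad \Delta y=f'(x)\Delta x,\qquad \hat y=f(x)+\Delta y,$$

$$s_i=\sqrt{(x_i-f_i)^2+4\mu^2},\qquad \ell_i=\tfrac12\bigl(1+(x_i-f_i)/s_i\bigr).$$

The row of (3) belonging to $\Phi_i$, divided by 2, reads

$$(1-\ell_i)\hat x_i+\ell_i\hat y_i+\mu(\Delta x_i+\Delta y_i)+(\mu+\Delta\mu)\bigl(x_i+f_i-2\mu/s_i\bigr)=0. \tag{18}$$

If $f_i-x_i\ge\rho$, then $\ell_i\le\mu^2/\rho^2\le\mu$. Let $L$ be $\operatorname{diag}(\ell_i)$ with these entries replaced by zero. By (i), it is supported on $F$. Since $\hat y=M\hat x+q+r$ with $r=P(x)+P'(x)\Delta x$, relations (5) and (18) give

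$$(I-L+LM)\hat x+Lq=r'-Lr, \tag{19}$$

where $\|r\|=O(\rho+\|\hat x\|)$ and $\|r'\|=O(n^{-3/2}+\|\hat x\|/n)$.

Let $D$ be the diagonal part of $I-L+LM$. Then $\|D^{-1}\|\le1$ and $\|D^{-1}L\|\le1/n$. The matrix $D^{-1}(I-L+LM)-I$ has norm $O(1)$, its rows outside $F$ vanish, and its $F\times F$ block has norm at most $\omega$. Thus $D^{-1}(I-L+LM)$ has an inverse of norm $O(1)$. Define $v$ by $(I-L+LM)v+Lq=0$. By (19),

$$\|\hat x-v\|=O(n^{-3/2}+\|\hat x\|/n). \tag{20}$$

Clearly $v_i=0$ when $L_{ii}=0$. Define a matrix $E$ on $F\times F$ by $E_{ii}=0$ and $E_{ij}=M_{ij}/M_{jj}$ for $i\ne j$. Then $\|E\|_\infty\le\omega$. The numbers $\hat u_i=M_{ii}v_i$, $i\in F$, satisfy

$$\hat u_i=\vartheta_i\bigl(-q_i-(E\hat u)_i\bigr),\qquad \vartheta_i=L_{ii}M_{ii}/D_{ii}\in[0,1].$$

Hence $\|\hat u\|_\infty\le10/(1-\omega)\le11$, and $-q_i-(E\hat u)_i\ge5-11\omega>0$. It follows that $\hat u\ge0$ and

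$$(Mv+q)_i=-(1-\vartheta_i)\bigl(-q_i-(E\hat u)_i\bigr)\le0.$$

Finally, $\|v\|\le11\sqrt m/n\le\rho$, so (20) gives (ii) with an absolute constant $C_3$. ∎

With the same matrix $E$, define $\zeta(t)\in\mathbb R^F$ for real $t$ by

$$\zeta(t)=-q_F-20t\mathbf 1-E\,\zeta(t)^+. \tag{21}$$

The right side is a contraction in the maximum norm. The solution is therefore unique, and it is Lipschitz in $t$ with constant $20/(1-\omega)\le21$. Substituting this bound into (21), we find

$$19(t'-t)\le\zeta_i(t)-\zeta_i(t')\le21(t'-t)\qquad(t<t'). \tag{22}$$

Thus each $\zeta_i$ has a unique zero $\tau_i$. These numbers depend on the data but not on the run. The next lemma shows that the iteration cannot skip those with $q_i\le-8$.

**Lemma 5.2.** *There is a constant $C_4$ such that, if $k_*<\infty$, $i\in J$ and $q_i\le-8$, then $|t_j-\tau_i|\le C_4\rho$ for some $j<k_*$.*

*Proof.* For $k\le k_*$, define vectors on $F$ by

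$$u_l^k=M_{ll}w_l^k,\qquad y^k=20t_k\mathbf 1+q_F+u^k+Eu^k.$$

Estimate (17) holds for all these $k$, so $\|y^k-f(x^k)_F\|=O(\rho)$. By (6) and (16), $\|H(x^k)\|=O(\rho)$. Hence every entry of $y^k$ is at least $-O(\rho)$. Lemma 5.1 also gives $u^k\ge0$ and, for $k<k_*$,

$$y^{k+1}=(1-\lambda_k)y^k+\lambda_k(Mv^k+q)_F\le(1-\lambda_k)y^k.$$

If $u_l^k>0$, then $v_l^j>0$ for some $j<k$. At that step $f_l(x^j)<x_l^j+\rho$, so $y_l^j\le O(\rho)$, and the last display preserves this upper bound. We conclude that $\|\min\{u^k,y^k\}\|_\infty=O(\rho)$.

Now $u^k=(u^k-y^k)^++\min\{u^k,y^k\}$. Thus $u^k-y^k$ solves (21) at $t=t_k$ up to an error $O(\rho)$. By contraction,

$$\|u^k-y^k-\zeta(t_k)\|_\infty=O(\rho). \tag{23}$$

For $t\ge0$, (21) gives $\|\zeta(t)^+\|_\infty\le11$. Hence $\zeta_i(t_{k_*})\ge8-7-11\omega>1/2$. Together with (23) and $y_i^{k_*}\ge-O(\rho)$, this implies $u_i^{k_*}>0$.

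Let $j<k_*$ be the first step with $v_i^j>0$. Then $u_i^j=0$ and $|y_i^j|=O(\rho)$. So $|\zeta_i(t_j)|=O(\rho)$ by (23), and (22) completes the proof. ∎

**Theorem 5.3** (Lower bound for $\mu_0\le n^{-2}$). *There is a constant $c_2>0$ such that, with probability tending to one, the point $x^0$ in (15) is defined and has the following property. For every $\mu_0\in(0,n^{-2}]$, every $\gamma\in(0,1)$ and every sequence with directions (3) and step sizes (16), we have $\Psi(z^0)=O(1/n)$ and*

$$\Psi(z^k)>\frac\theta n\qquad\text{for all } k\le c_2\sqrt{n/\log n}.$$

*In particular, this holds for Algorithm 2.1.*

*Proof.* Condition on $M$ and $F$. The variables $q_i$, $i\in F$, are then independent and uniform on $(-10,-5]$. Fix distinct $i,j\in F$ and $\varepsilon>0$.

For $t\ge\tau_i$ we have $\zeta_i(t)^+=0$. The other components of $\zeta(t)$ then agree with the solution $\tilde\zeta(t)$ of (21) with index $i$ deleted. This solution does not involve $q_i$. Let $\tilde\tau_j$ be the zero of $\tilde\zeta_j$. If $\tau_i\le\tau_j\le\tau_i+\varepsilon$, then $\tau_j=\tilde\tau_j$, and (22) gives

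$$-21\varepsilon\le-q_i-20\tilde\tau_j-\sum_{l\in F\setminus\{i\}}E_{il}\,\tilde\zeta_l(\tilde\tau_j)^+\le0.$$

This confines $q_i$ to an interval of length $21\varepsilon$ that is independent of $q_i$. The probability of the event is therefore at most $5\varepsilon$.

Take $\varepsilon=2C_4\rho$. The expected number of pairs with $|\tau_i-\tau_j|\le\varepsilon$ is $O(m^2\rho)=o(m)$. Unconditionally on $F$, with probability tending to one, at least $m/20$ indices of $J$ have $q_i\le-8$. By Markov's inequality, with probability tending to one, at least $m/40$ of these indices have zeros $\tau_i$ that are pairwise more than $2C_4\rho$ apart. Lemma 5.2 then gives $k_*\ge m/40$ for every run.

For $k<k_*$, Lemma 5.1 gives $S(x^k)\subset F$. Since $m\le c_0n$, Lemma 2.3 yields $\psi(x^k)>\theta/n$. By (5), (6) and (17),

$$\sqrt{\Psi(z^k)}\ge2\sqrt{\theta/n}-O(n^{-3/2})>\sqrt{\theta/n}.\qquad∎$$

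## 6. Conclusions

The convergence theorems of [6] allow every starting pair. In that generality they cannot be supplemented by an $o(n)$ bound on the iterations needed for each constant-factor reduction of the merit function. This remains true for typical members of the strongly monotone test family of [6], and for a feasible starting point chosen without knowledge of $q$. For $\mu_0\le n^{-2}$ and the start (15), a bound of order $\sqrt{n/\log n}$ also survives every change of line search, monotone or not, that respects (16).

Three questions remain open here: whether the linear bound holds for polynomially small $\mu_0$, whether it is matched by an upper bound, and whether it holds for the random starts $x^0\in(0,2)^n$, $\mu_0\in(0,2)$ used in [6].
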